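# How Accurate Must the Low-Degree Ansatz Be? Sharp Thresholds for Noise Tomography in Layers of Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise channels of Pauli degree $d$ on $n$ qubits can be learned to $\ell_2$-precision $\epsilon$ from a number of single-qubit Pauli experiments logarithmic in $n$. We determine how far this extends when errors of weight above $d$ have total probability at most $\eta$. For fixed $d$, small fixed $\epsilon$ and trace-preserving noise, logarithmic scaling survives up to $\eta\asymp\epsilon^{4d}$ and no further. Beyond that point the cost rises in steps. For $\eta=\epsilon^b$, with $2<b<4d$ not a multiple of four, the optimal number of shots is $\Theta(n^{\lfloor d/\lceil b/4\rceil\rfloor})$. For $b<2$ it is exponential. The upper bounds use ideal random Pauli preparations and measurements on a layer of one- and two-qubit Clifford gates, with no bound on classical running time. The lower bounds hold for all adaptive protocols that use the layer once per shot, even with entangled probes. If the noise may leak, the threshold for logarithmic scaling falls to $\eta=\exp(-\Theta(1/\epsilon^2))$.

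## I. Introduction

Scalable noise characterization needs a model of the noise, and no device obeys its model exactly. A recovery guarantee is therefore most useful when one also knows how large a violation of the model it tolerates.

The low-degree ansatz asks that every Kraus operator be a combination of Pauli strings of weight at most $d$. Arunachalam *et al.* [1] learned such channels with a number of entangled queries independent of system size. Crupi, Cirac and Baccari [2] showed that $O(\log n)$ shots suffice with single-qubit state preparation and measurement (SPAM). They also removed a layer of Clifford gates in postprocessing, with an overhead linear in $n$. Their theorems assume the ansatz exactly, whereas their physical examples, such as weak spurious interactions, satisfy it only up to a truncation error. One might expect that a truncation error well below the target precision is harmless. We show that it is not.

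Several results address approximate structure. Wadhwa *et al.* [3] find a low-degree approximation to an arbitrary channel with order $n^{2d}\log n$ queries. For bounded classical functions, Dinur *et al.* [4] showed that an exponentially small Fourier tail forces closeness to a function of few variables (see also [5]). Eskenazis, Ivanisvili and Streck [6] derived logarithmic sample complexity from this, and studied the metric entropy of low-degree functions. For Hermitian unitaries close to degree one there is a quantum Friedgut–Kalai–Naor theorem [7,8]. These results do not locate the threshold for channels, or say what happens between logarithmic cost and the cost of estimating every low-weight coefficient.

In this work we answer both questions. Suppose errors of weight above $d$ have probability at most $\epsilon^b$, where $2<b<4d$ is not a multiple of four. For fixed $\epsilon$, small enough in terms of $b$ and $d$, the optimal number of shots for trace-preserving noise after a Clifford layer is

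$$
M=\Theta\!\left(n^{\lfloor d/\lceil b/4\rceil\rfloor}\right). \tag{1}
$$

For example, $d=6$ gives the following dependence on $n$.

| $b$ | $(0,2)$ | $(2,4)$ | $(4,8)$ | $(8,12)$ | $(12,24)$ | $(24,\infty)$ |
|---|---|---|---|---|---|---|
| shots | $\Omega(2^n)$ | $\Theta(n^6)$ | $\Theta(n^3)$ | $\Theta(n^2)$ | $\Theta(n)$ | $O(\log n)$ |

The experiment of Ref. [2] attains every polynomial step, once its data are processed differently. The hard instances are coherent errors spread thinly over the whole device.

Section II fixes the model. Section III gives the protocol and Sec. IV the matching lower bounds. Section V treats leakage and the $\ell_2$ truncation criterion. All proofs are in the appendices.

## II. Problem setting

The device implements $\mathcal C=\mathcal E\circ\mathcal U$. The known layer $\mathcal U$ consists of Clifford gates, possibly identities, on disjoint *blocks* of one or two qubits. The noise is

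$$
\mathcal E(\rho)=\sum_{\alpha,\beta}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta,\qquad \alpha,\beta\in\{0,x,y,z\}^n .
$$

A *channel* is completely positive and trace preserving, so $\chi\succeq0$ and $\operatorname{Tr}\chi=1$. We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor. The $\ell_2$-distance of two maps is $\|\chi-\chi'\|$.

Let $I_d$ be the set of strings of weight at most $d$, and let $\chi^d$ be the restriction of $\chi$ to $I_d\times I_d$. We say that $\mathcal E$ has *tail at most $\eta$* if

$$
\sum_{\alpha\notin I_d}\chi_{\alpha\alpha}\le\eta .
$$

The exact ansatz is $\eta=0$. Since $|\chi_{\alpha\beta}|^2\le\chi_{\alpha\alpha}\chi_{\beta\beta}$, the truncation error obeys

$$
\|\chi-\chi^d\|\le\sqrt{2\eta}. \tag{2}
$$

A protocol *learns* a class to precision $\epsilon$ if, for every member, it outputs $\hat\chi$ with $\|\hat\chi-\chi\|\le\epsilon$ with probability at least $2/3$. SPAM is ideal. We consider two kinds of experiment.

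- In a *Pauli shot*, each qubit is prepared in a random Pauli eigenstate and measured in an independent random Pauli basis, as in Ref. [2].
- In a *general shot*, $\mathcal C$ is applied once to any state of the system and ancillas, followed by any measurement. Both may depend on earlier outcomes.

Throughout, $d\ge1$ is fixed and $n\ge\max(d,2)$. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

## III. Tomography protocol

Reference [2] builds an unbiased estimator $G_{\alpha\beta}$ of $\chi_{\alpha\beta}$ as a product over blocks. Its variance can grow exponentially with the weight of an error, so even a small tail can ruin it. We call a block *flagged* if its input and outcome could not occur together under the ideal gate. Let $\nu$ be the number of flagged blocks, and set

$$
\tilde G_{\alpha\beta}=G_{\alpha\beta}\,\mathbf 1[\nu\le d],\qquad \alpha,\beta\in I_d. \tag{3}
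$$

Appendix B shows that $\tilde G$ has bounded variance in every direction, for every channel. Its mean lies within $C\sqrt\eta$ of $\chi^d$. One can therefore select a near-best member of any list $\mathcal N$ of candidates with $O(\epsilon^{-2}\log|\mathcal N|)$ shots. The main task is to find a short list.

**Theorem 1.** *Let $0<\epsilon\le c$. Channels with tail at most $\eta$ can be learned to precision $\epsilon$ from $M$ Pauli shots of $\mathcal C$, where*

$$
M\le\epsilon^{-C}\times
\begin{cases}
\log n & \text{if } \eta\le c\,\epsilon^{4d},\\
n^{\lfloor d/m\rfloor} & \text{if } \eta\le c\,\epsilon^{4(m-1)} \text{ for an integer } 2\le m\le d,\\
n^d & \text{if } \eta\le c\,\epsilon^2 .
\end{cases}
$$

The following picture, made rigorous in Appendix C, explains the exponents. A delocalized $j$-body error behaves like a Gaussian variable $\lambda$. Truncated Kraus operators are polynomials in $\lambda$ of degree at most $\mu=\lfloor d/j\rfloor$. They violate trace preservation by a polynomial of degree $2\mu$ with coefficients of order $\sqrt\eta$, so they stay bounded out to $|\lambda|\approx\eta^{-1/(4\mu)}$. A polynomial bounded on such a long interval has slope $O(\eta^{1/(4\mu)})$ at the origin. This limits the strength of the $j$-body error.

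The case $j=1$ gives a structure theorem.

**Corollary 1.** *For every channel with tail at most $\eta>0$ there is a set $J$ of at most $2\eta^{-1/d}$ qubits such that $\chi$ is within $C\eta^{1/(4d)}$ of its restriction to strings supported in $J$. The exponent $1/(4d)$ cannot be increased, even if $J$ may contain $n/2$ qubits.*

## IV. Lower bounds

Let $\mathcal S$ be a family of $D$ nonempty sets of qubits, and let $Z_S=\prod_{i\in S}\sigma_z^{(i)}$. For unknown signs $\omega\in\{\pm1\}^{\mathcal S}$ and a function $\varphi$, consider the noise with the single Kraus operator

$$
K_\omega=\varphi(\theta H_\omega),\qquad H_\omega=\frac1{\sqrt D}\sum_{S\in\mathcal S}\omega_SZ_S . \tag{4}
$$

For $\theta$ a large constant times $\epsilon$, learning this map reveals most of the signs, which takes $\Omega(D/\epsilon^2)$ shots (Lemma 1).

The choice $\varphi(t)=e^{it}$, with $\mathcal S$ all pairs, already describes a familiar situation: spurious $ZZ$ couplings of strength about $\epsilon/n$. For most signs, Taylor expansion gives a truncation error $O(\epsilon^{\lfloor d/2\rfloor+1})$. For $d\ge2$ this is far below the target precision, yet $\Omega(n^2)$ shots are needed.

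To make the tail as light as possible we use the Butterworth polynomial $B_m$ of filter design [9]. It has degree $m$ and satisfies $|B_m(t)|^2=1+t^{2m}$ for real $t$. Its phase $B_m/|B_m|$ is within $t^{2m}/2$ of a polynomial of degree $m$, compared with order $t^{m+1}$ for $e^{it}$.

**Theorem 2.** *Let $0<\epsilon\le c$. Any protocol that learns all unitary channels with tail at most $\eta$ to precision $\epsilon$ from $M$ general shots has*

$$
M\ge\frac{c}{\epsilon^2}\times
\begin{cases}
n^{\lfloor d/m\rfloor} & \text{if } \eta\ge C\epsilon^{4m} \text{ for an integer } 1\le m\le d,\\
2^n & \text{if } \eta\ge C\epsilon^2 .
\end{cases}
$$

*A protocol with unrestricted coherent access to $\mathcal C$ needs at least the square root of this number of queries. Both statements hold for any known unitary $\mathcal U$.*

The thresholds in Theorems 1 and 2 agree up to constant factors. Taking $m=\lceil b/4\rceil$ gives Eq. (1).

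## V. Weaker forms of the ansatz

The guarantees of Ref. [2] hold equally for trace-nonincreasing maps, which model leakage. For the approximate ansatz the two cases differ sharply. We assume that a lost shot is reported as lost.

**Theorem 3.** *Let $0<\epsilon\le c$, and consider learning to precision $\epsilon$.*

*(i) Completely positive trace-nonincreasing maps with tail at most $\eta$ can be learned from $\epsilon^{-C}\log n$ Pauli shots if $\eta\le e^{-C/\epsilon^2}$. They require $c\,n^d/\epsilon^2$ general shots if $\eta\ge e^{-c/\epsilon^2}$.*

*(ii) For $n\ge\epsilon^{-2}$, trace-preserving channels promised only to satisfy $\|\chi-\chi^d\|\le e^{-c/\epsilon^2}$ also require $c\,n^d/\epsilon^2$ general shots.*

The upper bound in (i) rests on the classical theorem of Ref. [4]. Part (ii) shows that no bound polynomial in $\epsilon$ on the $\ell_2$ truncation error guarantees logarithmic cost. The polynomial thresholds of Theorem 1 need both trace preservation and a bound on the *probability* of high-weight errors.

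## VI. Conclusion

The logarithmic sample complexity of low-degree tomography tolerates a tail of order $\epsilon^{4d}$, and no protocol tolerates more. For larger tails we found the optimal power of $n$, except within constant factors of the thresholds. Random single-qubit Pauli experiments attain that power on Clifford layers.

We have not optimized the power of $1/\epsilon$ in Theorem 1, and we do not claim that its $\log n$ is necessary. Our postprocessing searches a large list. Whether the intermediate steps can be attained in polynomial time is left open.

## Appendix A: Hard noise models

For an operator $X$ defined on $n$ qubits, write $\|X\|_2^2=2^{-n}\operatorname{Tr}X^\dagger X$. By Parseval's identity, the tail of $\rho\mapsto K\rho K^\dagger$ is at most $\|K-L\|_2^2$ for every $L$ of degree at most $d$. For uniform $\omega$, each diagonal entry of $H_\omega$ is a normalized sum of independent signs. Hence

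$$
\mathbb E_\omega\|H_\omega^{p}\|_2^2\le(2p-1)!! . \tag{A1}
$$

The next lemma uses Assouad's method [10] and the hybrid argument [11].

**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb C$ satisfy $|\varphi|\le1$. Suppose $\varphi$ and $\sqrt{1-|\varphi|^2}$ are $L$-Lipschitz, and $|\varphi(t)-a_0-a_1t|\le Lt^2$ with $a_0a_1\ne0$. Put $\theta=40\epsilon/|a_0a_1|$ in Eq. (4), with $\epsilon$ small enough in terms of $\varphi$. Give a protocol access to the isometry*

$$
V_\omega=K_\omega\otimes|0\rangle+(1-K_\omega^\dagger K_\omega)^{1/2}\otimes|1\rangle .
$$

*Suppose that for at least $90\%$ of the $\omega$ it learns $\rho\mapsto K_\omega\rho K_\omega^\dagger$ to precision $2\epsilon$. Then it uses $\Omega(D/\epsilon^2)$ general shots, or $\Omega(\sqrt D/\epsilon)$ coherent queries. The constants depend only on $\varphi$.*

*Proof.* By (A1), at least $99\%$ of the $\omega$ have $\|H_\omega^2\|_2\le18$. For these, $\|K_\omega-a_0-a_1\theta H_\omega\|_2\le18L\theta^2$. The entries of $\chi$ between $Z_S$ and the identity then satisfy

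$$
\big\|(\chi_{S,0})_{S\in\mathcal S}-\bar a_0a_1\theta\,\omega/\sqrt D\big\|=O(\theta^2). \tag{A2}
$$

For small $\epsilon$ the right side is at most $2\epsilon$.

Guess $\omega_S$ to be the sign of $\operatorname{Re}[\hat\chi_{S,0}/(\bar a_0a_1)]$. If (A2) holds and the protocol succeeds, the fraction of wrong guesses is at most $(4\epsilon)^2/(|a_0a_1|\theta)^2=0.01$. This happens with probability at least $0.89\cdot\frac23>0.59$. So the expected fraction of wrong guesses is at most $0.42$.

Let $\Delta$ be the largest total variation distance between the protocol's outputs on two sign vectors that differ in one place. Each guess is wrong with probability at least $(1-\Delta)/2$, so $\Delta\ge0.16$.

All $H_\omega$ commute. For such a pair we therefore have $\|V_\omega-V_{\omega'}\|_{\rm op}\le\kappa:=4L\theta/\sqrt D$. Replacing coherent queries one at a time gives $\Delta\le M\kappa$.

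For general shots, fix the earlier outcomes. The two purified output states have overlap at least $1-\kappa^2/2$, so the next outcome has laws $p,p'$ with $\sum\sqrt{pp'}\ge1-\kappa^2/2$. By induction, the same sum for the full records is at least $(1-\kappa^2/2)^M$. Thus $\Delta^2\le1-(1-\kappa^2/2)^{2M}\le M\kappa^2$. ∎

A known $\mathcal U$ can be undone before each query, so it plays no role in the lower bounds.

*Proof of Theorem 2.* Let $B_m(t)=\prod_\zeta(1-t/\zeta)$, where $\zeta$ runs over the $m$ roots of $1+t^{2m}$ in the upper half-plane. Then $|B_m(t)|^2=1+t^{2m}$ on $\mathbb R$. Write $\varphi=B_m/|B_m|=e^{i\psi}$ with $\psi(0)=0$. The derivative

$$
\psi'(t)=\sum_\zeta\frac{\operatorname{Im}\zeta}{|t-\zeta|^2}
$$

is positive and bounded, and $\psi''$ is bounded. So Lemma 1 applies with $a_0=1$ and $a_1=i\psi'(0)$, and $K_\omega$ is unitary.

Let $\mathcal S$ consist of all sets of size $k=\lfloor d/m\rfloor$, so that $D\ge(n/k)^k$. The operator $B_m(\theta H_\omega)$ has degree at most $mk\le d$. Also $|\varphi(t)-B_m(t)|=\sqrt{1+t^{2m}}-1\le t^{2m}/2$. By (A1) and Markov's inequality, the tail is at most $C\theta^{4m}$ for $90\%$ of the $\omega$. Lemma 1 gives the first case.

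For the second case take $\varphi(t)=e^{it}$ and all $2^n-1$ nonempty sets. The tail is at most $\|K_\omega-1\|_2^2\le\theta^2$. ∎

*Proof of the lower bounds in Theorem 3.* Take all sets of size $d$, and $\varphi(t)=\frac12+\max\{-\frac14,\min\{t,\frac14\}\}$. Lemma 1 applies. Compare $K_\omega$ with the degree-$d$ operator $\frac12+\theta H_\omega$. With $X$ a normalized sum of independent signs, the mean tail is at most

$$
\theta^2\,\mathbb E\big[X^2\,\mathbf 1[|X|>1/(4\theta)]\big]\le\sqrt6\,\theta^2e^{-1/(64\theta^2)},
$$

by the Cauchy–Schwarz and Hoeffding inequalities. Markov's inequality and Lemma 1 prove the lower bound in (i).

For (ii), add the map $\rho\mapsto\operatorname{Tr}[(1-K_\omega^\dagger K_\omega)\rho]\,\mathbb 1/2^n$. The sum is a channel that can be simulated with one use of $V_\omega$. The added map has normalized Choi matrix $4^{-n}\mathbb 1\otimes(1-K_\omega^\dagger K_\omega)^T$, so it changes $\chi$ by at most $2^{-n}\le\epsilon$. Learning the sum to precision $\epsilon$ thus learns the original map to precision $2\epsilon$. By Eq. (2), the truncation error of the sum is at most $e^{-c/\epsilon^2}$ for $90\%$ of the $\omega$. ∎

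## Appendix B: Variance and bias of the estimator

We use hypercontractivity in the following forms [12, Chs. 9–10]. Let $\xi_i$ be independent two-valued variables with mean zero and variance one, each value having probability at least $p_0$. For multilinear $f$ and $q>2$,

$$
\|f(\kappa\xi)\|_{L^q}\le\|f(\xi)\|_{L^2}\quad\text{if}\quad 0\le\kappa\le(q-1)^{-1/2}p_0^{1/2-1/q}. \tag{B1}
$$

Consequently, any two $L^q$ norms with $1\le q<\infty$ are equivalent on polynomials of bounded degree, with constants independent of the number of variables. For uniform signs, $\|f\|_{L^2}\le e^{\deg f}\|f\|_{L^1}$.

### 1. Construction

Consider a block of $w\le2$ qubits with gate $U$. For a record $o=(r,s)$ of outcome and input, define the row vector $\phi_o(\alpha)=18^{-w/2}\langle r|\sigma_\alpha U|s\rangle$, and let $F_o=\phi_o^\dagger\phi_o$. The six Pauli eigenprojectors sum to $3\cdot\mathbb 1$ and span the single-qubit operators. Hence $\sum_oF_o=\mathbb 1$, and the $F_o$ span all matrices. A full record has probability $p_\chi(o)=\operatorname{Tr}[\chi\bigotimes_iF_{o_i}]$. A block is flagged when $\phi_o(0)=0$.

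Take a Pauli $P\ne\mathbb 1$ on the block, and let $Q=UPU^\dagger$. Fix product Pauli eigenbases of $P$ and of $Q$. The records in which $s$ and $r$ belong to these bases and have opposite eigenvalues are flagged. The sum of their $F_o$ has entries

$$
\tfrac12\,18^{-w}\operatorname{Tr}[\sigma_\alpha\sigma_\beta-\sigma_\alpha Q\sigma_\beta Q]=9^{-w}\delta_{\alpha\beta}\,\mathbf 1[\sigma_\alpha Q=-Q\sigma_\alpha].
$$

Each nonidentity Pauli anticommutes with half of all Paulis. Summing over $P$ therefore gives numbers $c_o\ge0$, vanishing on unflagged records, with

$$
\sum_oc_oF_o=\mathbb 1-|0\rangle\langle0| . \tag{B2}
$$

Put $g_{00}(o)=1-c_o$. For the other index pairs fix any functions with $\sum_og_{\alpha\beta}(o)F_o=|\beta\rangle\langle\alpha|$. As in Ref. [2], the product $G_{\alpha\beta}=\prod_ig_{\alpha_i\beta_i}$ satisfies $\sum_op_\chi(o)G(o)=\chi$ for every matrix $\chi$. There are finitely many block gates up to phase, so all local constants are uniform. Define $\tilde G$ by Eq. (3), and set $\tilde G=0$ on a lost shot.

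### 2. Bounds

**Lemma 2.** *Let $\chi\succeq0$ have trace at most one and tail at most $\eta$. For every matrix $A$ indexed by $I_d\times I_d$,*

$$
\sum_op_\chi(o)\,|\langle A,\tilde G(o)\rangle|^2\le C\|A\|^2 .
$$

*Moreover, $\|\sum_op_\chi(o)\tilde G(o)-\chi^d\|\le C\sqrt\eta$.*

*Proof.* For the first bound we may assume $\chi=\psi\psi^\dagger$ with $\|\psi\|=1$. Use $\mathbf 1[\nu\le d]\le t^{\nu-d}$, with $t\in(0,1)$ to be fixed. For local index pairs $\pi,\pi'$ let

$$
N_{\pi\pi'}=\sum_ot^{\mathbf 1[o\text{ flagged}]}\,\overline{g_\pi(o)}\,g_{\pi'}(o)\,F_o .
$$

Flagged $F_o$ annihilate $|0\rangle$, and $g_{00}=1$ on unflagged records. This has two consequences. First, $\langle0|N_{00,\pi}|0\rangle=0$ for $\pi\ne00$. Second,

$$
N_{00,00}=\mathbb 1-\sum_{o\text{ flagged}}\big(1-t\,g_{00}(o)^2\big)F_o=|0\rangle\langle0|\oplus N' .
$$

By (B2), a small constant $t$ gives $\|N'\|_{\rm op}\le\kappa^2$ for a constant $\kappa\in(0,1)$.

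Split $A=\sum_SA_S$ according to the set $S$ of blocks where $\pi_i\ne00$. Here $|S|\le2d$. Split $\psi=\sum_T\psi_T$ according to the set of blocks where $\alpha_i\ne0$. Then $\sum_op_\chi t^\nu|\langle A,G\rangle|^2$ is a sum over $(S,S',T,T')$. Each term is a matrix element of a tensor product of local operators, taken between $\bar A_S\otimes\psi_T$ and $\bar A_{S'}\otimes\psi_{T'}$. The local operator at block $i$ has operator norm

- $1$, if $i$ lies in none of the four sets;
- $0$, if $i$ lies in exactly one;
- at most $\kappa^2$, if $i$ lies in $T$ and $T'$ only;
- at most a constant in all other cases.

Let the $\xi_i$ be independent and centered, with values the two roots of $\xi^2=\xi+1$. Their second, third and fourth moments are $1,1,2$. Suppose $i$ lies in $u$ of the sets $S,S'$ and in $v$ of the sets $T,T'$. For a large constant $L$, the local norm is at most $L^u\kappa^v\,\mathbb E\xi_i^{u+v}$ in every case. The whole sum is therefore at most

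$$
\mathbb E\big[f_1(L\xi)^2f_2(\kappa\xi)^2\big],\qquad f_1(x)=\sum_S\|A_S\|x_S,\quad f_2(x)=\sum_T\|\psi_T\|x_T,
$$

where $x_S=\prod_{i\in S}x_i$. Since $\kappa<1$, (B1) gives a constant $q>2$ with $\|f_2(\kappa\xi)\|_{L^q}\le1$. Since $\deg f_1\le2d$, each fixed $L^{q'}$ norm of $f_1(L\xi)$ is at most $C\|A\|$. Hölder's inequality proves the first bound.

For the bias, note that $p_{\chi^d}$ vanishes when $\nu>d$. Hence $\sum_op_{\chi^d}\tilde G=\chi^d$. Write $\chi=\sum_ae_ae_a^\dagger$, and let $e_a^d$ be the restriction of $e_a$ to $I_d$. With $\phi_o=\bigotimes_i\phi_{o_i}$, the triangle inequality gives

$$
\sum_o\big(\sqrt{p_\chi(o)}-\sqrt{p_{\chi^d}(o)}\big)^2\le\sum_{o,a}|\phi_o(e_a-e_a^d)|^2\le\eta .
$$

Factor $p_\chi-p_{\chi^d}$ as a difference of squares. Cauchy–Schwarz and the first bound, applied to both $\chi$ and $\chi^d$, give $|\sum_o(p_\chi-p_{\chi^d})\langle A,\tilde G\rangle|\le C\sqrt\eta\,\|A\|$. ∎

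## Appendix C: Structure of channels with a small tail

### 1. Reduction to polynomials

Let $N=3n$. For a real multilinear polynomial $f$ in $N$ variables, $\|f\|$ is the norm of its coefficient vector. It equals the $L^2$ norm on uniform signs. The tensor $\nabla^jf(0)$ is symmetric, vanishes when two indices coincide, and has norm $\sqrt{j!}$ times that of the degree-$j$ part of $f$.

Let $\mathcal F_\tau$ be the set of such $f$ of degree at most $d$ for which

$$
f^2\le1+R\quad\text{on }[-1,1]^N \tag{C1}
$$

for some real multilinear $R$ with $\deg R\le2d$ and $\|R\|\le\tau$. This set is convex and symmetric, and its members have $\|f\|^2\le1+\tau$.

For $z\in\{\pm1\}^N$ put $f_z(x)=f((x+z)/2)$. The same substitution in $R$, with Parseval's identity, shows that for uniform $z$,

$$
f\in\mathcal F_\tau\ \Longrightarrow\ f_z\in\mathcal F_{\tau_z},\quad \tau_z=\|R_z\|,\quad \mathbb E_z\tau_z\le\tau. \tag{C2}
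$$

We pass from operators to polynomials through product states, following Volberg and Zhang [13]. For $x\in[-1,1]^N$ define the density matrix

$$
\rho_x=\bigotimes_{i=1}^n\frac12\Big(\mathbb 1+3^{-1/2}\sum_{l=1}^3x_{il}\,\sigma_l\Big).
$$

**Lemma 3.** *Let $E$ be a Kraus operator of a channel with tail at most $\eta$, and let $E^d$ be its part of degree at most $d$. The real and imaginary parts of $\operatorname{Tr}[\rho_xE^d]$ belong to $\mathcal F_\tau$ with $\tau=2e^{2d}\sqrt\eta$.*

*Proof.* Let $V=\sum_aE_a\otimes|a\rangle$ and $W=\sum_aE_a^d\otimes|a\rangle$, where the $E_a$ are the Kraus operators. Then $V^\dagger V=\mathbb 1$, $\|W\|_2\le1$ and $\|V-W\|_2\le\sqrt\eta$. The operator

$$
W^\dagger W-\mathbb 1=W^\dagger(W-V)+(W-V)^\dagger V
$$

has degree at most $2d$ and normalized trace norm at most $2\sqrt\eta$. Put $R(x)=\operatorname{Tr}[\rho_x(W^\dagger W-\mathbb 1)]$. The average of $\rho_x$ over signs is $\mathbb 1/2^n$, so $\mathbb E|R|\le2\sqrt\eta$ and hence $\|R\|\le\tau$. Finally,

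$$
|\operatorname{Tr}\rho_xE^d|^2\le\operatorname{Tr}[\rho_x(E^d)^\dagger E^d]\le1+R(x).\qquad∎
$$

We will use Bernstein's inequality: a real polynomial of degree at most $d$ bounded by $A$ on $[-\Lambda,\Lambda]$ has derivative at most $dA/\Lambda$ in absolute value at zero.

### 2. Concentration on few qubits

The next proof extends an argument for bounded polynomials from Ref. [5].

**Lemma 4.** *Let $0<\epsilon\le1$ and $\tau\le\epsilon^{2d}$. Every $f\in\mathcal F_\tau$ is within $C\epsilon$ of the sum of its monomials in some set of at most $\epsilon^{-2}$ variables.*

*Proof.* Let $w\in[0,1]^N$ have $\|w\|\le1/\epsilon$. Given $z$, put $v_i=w_i\operatorname{sign}\partial_if_z(0)$. For $|\lambda|\le1$ the point $\lambda v$ lies in the cube. Cauchy–Schwarz in each degree gives $|R_z(\lambda v)|\le(2d+1)\tau_z\epsilon^{-2d}$. Bernstein's inequality for $\lambda\mapsto f_z(\lambda v)$ now yields

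$$
\sum_iw_i|\partial_if_z(0)|\le d\sqrt{1+(2d+1)\tau_z\epsilon^{-2d}} .
$$

Let $u_i=\|\partial_if\|$. The polynomial $z\mapsto\partial_if_z(0)=\frac12(\partial_if)(z/2)$ has $L^1$ norm at least $(2e)^{-d}u_i$. Averaging with (C2) gives $\sum_iw_iu_i\le C$.

Order the $u_i$ decreasingly and put $q=\lfloor\epsilon^{-2}\rfloor$. We may assume $q<N$ and $t^2:=\sum_{i>q}u_i^2>0$. Taking $w$ to be the indicator of the first $q$ variables gives $u_q\le C\epsilon^2$. Next take $w_i=u_i/\max(u_q,\epsilon t)$ for $i>q$, and zero otherwise. This gives $t^2\le C\max(u_q,\epsilon t)$, so $t\le C\epsilon$. The monomials involving a variable beyond the first $q$ have total norm at most $t$. ∎

### 3. Delocalized many-body errors are weak

For a real tensor $h$ and a set $A$ of its slots, let $\|h\|_A$ be its operator norm as a matrix with rows indexed by the slots in $A$. Call $h$ *$\gamma$-regular* if $\|h\|_A\le\gamma\|h\|$ for every nonempty proper $A$. This is the eigenregularity of De and Servedio [14]. An orthogonal projector on a set of slots is $\gamma$-regular if every tensor in its range is.

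We need a standard *contraction bound*. Partition the slots of several tensors into classes, each containing at least two slots and at most one slot of each tensor. Assign one index to each class and sum the product of the entries. The result is at most the product of the tensors' norms in absolute value. To see this, fix the index of one class and apply induction to the resulting slices. Then sum over that index by Cauchy–Schwarz.

**Lemma 5.** *Let $2\le j\le d$, $\mu=\lfloor d/j\rfloor$, $0<\epsilon\le1$ and $\gamma=\epsilon^{2d+2}$. Let $h$ be a $\gamma$-regular unit tensor of order $j$. For every $\tau\ge0$ and $f\in\mathcal F_\tau$,*

$$
\langle h,\nabla^jf(0)\rangle^2\le C\epsilon^2\,(1+\tau\epsilon^{-2\mu}).
$$

*Proof.* Symmetrize $h$ and erase its entries with a repeated index. This preserves the inner product and keeps $\|h\|\le1$. Symmetrizing does not increase $\max_A\|h\|_A$. Projection onto the entries with two given indices equal is an average of sign changes on those two slots, so erasing these entries at most doubles each $\|h\|_A$. Thus $\|h\|_A\le C\gamma$ for all nonempty proper $A$. In particular, every slice of $h$ obtained by fixing one index has norm at most $C\gamma$.

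For uniform $y\in\{\pm1\}^N$ define

$$
v_i=\sum_{i_2,\dots,i_j}h_{i\,i_2\dots i_j}\,y_{i_2}\cdots y_{i_j},\qquad x_\lambda=\frac{y+\lambda v}{2}.
$$

With $R$ as in (C1), let $\bar f(\lambda)=\mathbb Ef(x_\lambda)$ and $\bar R(\lambda)=\mathbb ER(x_\lambda)$. These have degrees at most $d$ and $2d$. Orthogonality of monomials gives

$$
\bar f'(0)=2^{-j}\langle h,\nabla^jf(0)\rangle. \tag{C3}
$$

*Step 1: averaging (C1).* Let $|\lambda|\le1/\epsilon$. We have $\mathbb Ev_i^2\le C\gamma^2$ and $\sum_i\mathbb Ev_i^2\le C$. By hypercontractivity, $x_\lambda$ leaves the cube with probability at most

$$
\epsilon^{-4}\sum_i\mathbb Ev_i^4\le C\gamma^2\epsilon^{-4}=C\epsilon^{4d}.
$$

For $g=f$ or $g=R$, Taylor's formula reads

$$
g(x_\lambda)=\sum_p\frac{(\lambda/2)^p}{p!}\,\langle(\nabla^pg)(y/2),v^{\otimes p}\rangle. \tag{C4}
$$

The nonnegative polynomials $\|(\nabla^pg)(y/2)\|^2$ and $\|v\|^2$ have bounded degree, and their means are at most $C\|g\|^2$ and $C$. Hypercontractivity and Hölder's inequality show that $f(x_\lambda)^2+|R(x_\lambda)|$ has $L^2$ norm at most $C(1+\tau)\epsilon^{-2d}$. Apply (C1) inside the cube and Cauchy–Schwarz outside it. We obtain

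$$
\bar f(\lambda)^2\le\mathbb Ef(x_\lambda)^2\le C(1+\tau)+\bar R(\lambda). \tag{C5}
$$

*Step 2: the coefficients of $\bar R$.* Write $\bar R=\sum_pR_p\lambda^p$. The same moment bounds give $|R_p|\le C\tau$. We claim that

$$
|R_p|\le C\gamma\tau\quad\text{whenever } pj>2d. \tag{C6}
$$

Expand $(\nabla^pR)(y/2)$ in terms of the tensors $T=\nabla^qR(0)$, $p\le q\le2d$, which have norm at most $C\tau$. Take the expectation over $y$ with the moment–cumulant formula. Joint cumulants of the $y_i$ vanish unless all indices agree, and the first cumulant is zero.

So $R_p$ is a bounded linear combination of boundedly many contractions of one $T$ with $p$ copies of $h$. Every class has at least two slots, and every copy of $h$ has its first slot paired with a slot of $T$. A contraction vanishes if some class contains two slots of one tensor. Two cases remain.

- *Some class has at least three slots.* One of them belongs to a copy of $h$. Fix the index of this class and apply the contraction bound. The slice of that copy contributes at most $C\gamma$. At least two other slices remain, so summing over the index gives at most $C\gamma\tau$.
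- *All classes are pairs.* Since $pj>q$, some copy of $h$ is paired with $T$ along a nonempty proper subset $A$ of its slots. Contracting these two first gives a tensor of norm at most $\|h\|_A\|T\|\le C\gamma\tau$. The contraction bound handles the rest.

This proves (C6).

*Step 3: conclusion.* Add (C5) at $\lambda$ and at $-\lambda$, so that the odd terms of $\bar R$ cancel. Every even $p>2\mu$ has $pj\ge2(\mu+1)j>2d$. Hence, for $|\lambda|\le1/\epsilon$,

$$
\bar f(\lambda)^2\le C(1+\tau)+C\tau\epsilon^{-2\mu}+C\gamma\tau\epsilon^{-2d}\le C(1+\tau\epsilon^{-2\mu}).
$$

Bernstein's inequality and (C3) finish the proof. ∎

**Lemma 6.** *Let $2\le m\le d$, $k=\lfloor d/m\rfloor$, $0<\epsilon\le1$ and $\tau\le\epsilon^{2(m-1)}$. Let $f\in\mathcal F_\tau$ and $\ell\le d$. If $P$ is an $\epsilon^{2d+2}$-regular projector on $j>k$ slots of $\nabla^\ell f(0)$, then $\|P\nabla^\ell f(0)\|\le C\epsilon$.*

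*Proof.* Since $j>d/m$, we have $j\ge2$ and $\lfloor d/j\rfloor\le m-1$. Apply Lemma 5 to $f_z$ and to each unit tensor in the range of $P$. This gives

$$
\|P\nabla^jf_z(0)\|^2\le C\epsilon^2(1+\tau_z\epsilon^{-2(m-1)}).
$$

By (C2), the average over $z$ is at most $C\epsilon^2$. On the other hand,

$$
\nabla^jf_z(0)=2^{-j}\sum_S2^{-|S|}z_S\,\nabla^j\partial_Sf(0).
$$

Apply Parseval's identity and keep the sets with $|S|=\ell-j$. This bounds the same average below by $4^{-\ell}\|P\nabla^\ell f(0)\|^2/(\ell-j)!$. ∎

### 4. Counting the remaining parameters

Call a tensor *$k$-simple* if it is a product of unit tensors on disjoint sets of at most $k$ slots each. Such a tensor has $O(N^k)$ parameters.

**Lemma 7.** *For each $\ell\ge1$ there is $C_\ell$ with the following property. Let $0<\gamma\le\min(\zeta,1/2)$, and let $T$ have order $\ell$ with $2^{\ell^2}\zeta<\|T\|\le1$. Suppose $\|PT\|\le\zeta$ for every $\gamma$-regular projector $P$ on more than $k$ slots. Then $|\langle u,T\rangle|\ge\gamma^{C_\ell}$ for some $k$-simple $u$.*

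*Proof.* We construct projectors $P_1,P_2,\dots$ on disjoint nonempty sets of at most $k$ slots. After $t$ rounds, $X=P_1\cdots P_tT$ will satisfy $\|X\|\ge2^{-\ell t}\|T\|$. The product $\varrho$ of their ranks will be at most $\gamma^{-O_\ell(1)}$. Initially $X=T$ and $\varrho=1$.

Suppose the set $I$ of unused slots is nonempty. Then $t<\ell$, so $\|X\|>2^\ell\zeta$. List the nonempty subsets of $I$ by nondecreasing size as $A_1,\dots,A_q=I$. Set

$$
\theta_q=\gamma/\sqrt\varrho,\qquad\theta_{i-1}=\theta_i^4 .
$$

Start from $X_0=X$. View $X_{i-1}$ as a matrix with rows indexed by $A_i$, and let $Q_i$ project onto its left singular vectors with singular value above $\theta_i$. Put $X_i=(1-Q_i)X_{i-1}$. The rank of $Q_i$ is at most $\theta_i^{-2}$.

We claim, by induction on $i$, that

$$
\|X_i\|_{A_s}\le\theta_i\quad\text{for all } s\le i. \tag{C7}
$$

For $s=i$ this holds by construction. For $s<i$ with $A_s\cap A_i=\emptyset$, applying $1-Q_i$ cannot increase the norm.

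Otherwise $A_s\cap A_i$ is a nonempty proper subset of $A_i$, so it occurs before $A_i$ in the list. The singular value decomposition writes $Q_iX_{i-1}$ as a sum of at most $\theta_i^{-2}$ terms $h\otimes h'$. Here $h'$ is a unit tensor and $h$ is the contraction of $X_{i-1}$ with $h'$. Each term satisfies

$$
\|h\otimes h'\|_{A_s}\le\|h\|_{A_s\cap A_i}\le\|X_{i-1}\|_{A_s\cap A_i}\le\theta_i^4 .
$$

Thus $\|X_i\|_{A_s}\le\theta_i^4+\theta_i^2\le\theta_i$, which proves (C7).

A unit tensor in the range of $Q_i$ is the contraction of $X_{i-1}$ with a tensor of norm at most $1/\theta_i$. By (C7) it is $\theta_i^3$-regular. Hence $Q_i$ is $\gamma$-regular.

As a matrix with rows indexed by $I$, the tensor $X_q$ has rank at most $\varrho$. So $\|X_q\|\le\theta_q\sqrt\varrho\le\zeta$. The identity

$$
X-X_q=\sum_i(1-Q_q)\cdots(1-Q_{i+1})\,Q_iX
$$

gives $\|X\|\le\zeta+\sum_i\|Q_iX\|$. Since $q<2^\ell$, some $i$ has $\|Q_iX\|\ge2^{-\ell}\|X\|>\zeta$. This $Q_i$ commutes with the earlier $P$'s, so $\|Q_iT\|\ge\|Q_iX\|>\zeta$. The hypothesis forces $|A_i|\le k$. Set $P_{t+1}=Q_i$. Its rank is at most $\theta_1^{-2}=\gamma^{-O_\ell(1)}$.

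After at most $\ell$ rounds every slot is used. Then $X$ is the projection of $T$ onto a space with an orthonormal basis of $\varrho$ tensors that are $k$-simple, and $\|X\|>\zeta\ge\gamma$. One basis tensor has overlap at least $\gamma/\sqrt\varrho$ with $T$. ∎

**Lemma 8.** *Let $2\le m\le d$, $k=\lfloor d/m\rfloor$, $0<\epsilon\le1/2$ and $\tau\le\epsilon^{2(m-1)}$. Then $\mathcal F_\tau$ is covered by $\exp(\epsilon^{-C}N^k)$ balls of radius $C\epsilon$.*

*Proof.* Consider the functionals $f\mapsto\langle u,\nabla^\ell f(0)\rangle/\sqrt{\ell!}$, for $1\le\ell\le d$ and $k$-simple $u$, together with $f\mapsto f(0)$. Let $\mathcal A$ be the set of coefficient vectors representing them. These have norm at most one.

Apply Lemmas 6 and 7 to each tensor $\nabla^\ell f(0)/\sqrt{2\,\ell!}$, with $\gamma=\epsilon^{2d+2}$ and $\zeta=C\epsilon$. This gives $\delta=\epsilon^{C}$ such that

$$
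f\in\mathcal F_\tau,\quad\sup_{a\in\mathcal A}|\langle a,f\rangle|\le\delta\quad\Longrightarrow\quad\|f\|\le C\epsilon. \tag{C8}
$$

Discretizing each factor of $u$ gives a $\delta/4$-net $\mathcal A'\subseteq\mathcal A$ with $\log|\mathcal A'|\le CN^k\log(2/\delta)$.

We now use the greedy procedure of weak regularity [15]. Start with the residual $g=f$. While some $a\in\mathcal A'$ has $|\langle a,g\rangle|\ge\delta/2$, subtract $\operatorname{sign}\langle a,g\rangle\,\delta a/2$ from $g$. Each step lowers $\|g\|^2\le2$ by at least $\delta^2/4$, so there are at most $8/\delta^2$ steps. The final residual has $|\langle a,g\rangle|\le\delta$ for all $a\in\mathcal A$.

If $f,f'\in\mathcal F_\tau$ produce the same sequence of steps, then (C8) applies to $(f-f')/2\in\mathcal F_\tau$. Hence $\|f-f'\|\le C\epsilon$. There are at most $(2|\mathcal A'|+1)^{8/\delta^2}$ sequences. ∎

## Appendix D: Proofs of sample complexity

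Write the spectral decomposition as $\chi=\sum_ae_ae_a^\dagger$, with orthogonal $e_a$ and $p_a=\|e_a\|^2$. The $e_a$ are the Pauli coefficient vectors of Kraus operators. For any projector $Q$ on $\mathbb C^{I_d}$, orthogonality gives

$$
\|\chi^d-Q\chi^dQ\|\le2\|(1-Q)\chi^d\|\le2\Big(\sum_ap_a\|(1-Q)e_a^d\|^2\Big)^{1/2}. \tag{D1}
$$

Call $a$ *heavy* if $p_a\ge\epsilon^2$. There are at most $\epsilon^{-2}$ heavy indices, and all others have $\|e_a^d\|\le\epsilon$.

**Lemma 9.** *Consider a class of completely positive trace-nonincreasing maps with tail at most $\epsilon^2$, where $\epsilon\le1/2$. Suppose all their vectors $e_a^d$ are covered by $e^\Gamma$ balls of radius $C\epsilon$, with $\Gamma\ge1$. Then the class can be learned to precision $C\epsilon$ from $\epsilon^{-C}\Gamma$ Pauli shots.*

*Proof.* We combine minimum-distance selection [16] with the median of means, as used for classical shadows [17].

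> **Algorithm 1**
>
> 1. For each subspace spanned by at most $\epsilon^{-2}$ centers of the cover, take an $\epsilon$-net of the Hermitian matrices of norm at most one on that subspace. Let $\mathcal N$ be the union of these nets.
> 2. Perform $M=C\epsilon^{-2}\log(2|\mathcal N|)$ Pauli shots, and compute $\tilde G$ for each.
> 3. For all distinct $X,X'\in\mathcal N$, put $A=(X-X')/\|X-X'\|$. Compute a median-of-means estimate $\hat g_A$ of $\operatorname{Re}\langle A,\mathbb E\tilde G\rangle$.
> 4. Output an $X\in\mathcal N$ minimizing the score $\max_A|\langle A,X\rangle-\hat g_A|$.

The nets can be chosen with $\log|\mathcal N|\le C\epsilon^{-2}\Gamma+\epsilon^{-4}\log(3/\epsilon)$. Apply (D1) with $Q$ the projector onto the span of the centers nearest to the heavy $e_a^d$. It shows that some $X_*\in\mathcal N$ lies within $C\epsilon$ of $\chi^d$.

By Lemma 2 and a union bound, with probability at least $2/3$ every $\hat g_A$ is within $C\epsilon$ of $\langle A,\chi^d\rangle$. Then $X_*$ has score at most $C\epsilon$, and so does the output $X$. Testing in the direction $X-X_*$ gives $\|X-X_*\|\le C\epsilon$. Equation (2) completes the proof. ∎

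*Proof of Theorem 1.* It suffices to reach precision $C\epsilon$ and then rescale $\epsilon$.

In the third case, cover the unit ball of $\mathbb C^{I_d}$, which gives $\Gamma\le Cn^d\log(1/\epsilon)$.

In the other two cases use Lemma 3. The coefficients of $\operatorname{Tr}[\rho_xE_a^d]$ are $3^{-|\alpha|/2}e_{a\alpha}$, on distinct monomials. Covering its real and imaginary parts at radius $C\epsilon$ therefore covers the $e_a^d$ at radius $C\epsilon$.

In the second case, $\tau\le\epsilon^{2(m-1)}$, and Lemma 8 gives $\Gamma\le\epsilon^{-C}n^{\lfloor d/m\rfloor}$.

In the first case, $\tau\le\epsilon^{2d}$, and Lemma 4 applies. Choose the at most $\epsilon^{-2}$ variables, and discretize the at most $(1+\epsilon^{-2})^d$ coefficients on them. This gives $\Gamma\le\epsilon^{-C}\log n$.

Lemma 9 finishes all three cases. ∎

*Proof of Corollary 1.* Take $\epsilon=(2e^{2d}\sqrt\eta)^{1/(2d)}$. If $\epsilon>1$, the empty set works. Otherwise apply Lemmas 3 and 4 to the two real polynomials of each heavy Kraus operator. Let $J$ collect the qubits that occur, so $|J|\le2\epsilon^{-4}\le2\eta^{-1/d}$. Equations (D1) and (2), with $Q$ the projector onto strings supported in $J$, give the bound.

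For sharpness, take the Butterworth unitaries of Appendix A with $m=d$, so that $D=n$. For every small $\theta$, some $\omega$ has tail at most $C\theta^{4d}$ and satisfies (A2). By (A2), the entries $\chi_{\{i\},0}$ with $i$ outside any set of at most $n/2$ qubits have norm at least $c\theta$. ∎

*Proof of the upper bound in Theorem 3.* We use the theorem of Dinur *et al.* [4] in the following form. If $f:\{\pm1\}^N\to[-1,1]$ has squared coefficients above degree $d$ summing to at most $e^{-C/\epsilon^2}$, then $f$ is within $\epsilon$ in $L^2$ of a function of at most $C\epsilon^{-4}$ variables.

Each Kraus operator $E_a$ has operator norm at most one. So the real and imaginary parts of $\operatorname{Tr}[\rho_xE_a]$ are bounded by one, and their squared coefficients above degree $d$ sum to at most $\eta$. Apply the theorem and truncate to degree $d$. The count used in the first case of Theorem 1 gives $\Gamma\le\epsilon^{-C}\log n$, and Lemma 9 applies. ∎
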